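\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\td}{\mathbb{T}^d}
\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dime}{\dim_{\exp}}
\newcommand{\ud}{\mathrm{u\text{-}d}}
\newcommand{\vd}{\mathrm{v\text{-}d}}
\title{Removable sets for the stability conditions\\ in mean field type differential games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
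We consider deterministic mean field type differential games on the torus $\td$ with Lipschitz dynamics, compact control sets and Isaacs' condition. Averboukh characterized the value by two inequalities for directional derivatives, imposed at every probability measure. We ask which sets of measures can be left out of this test in all such games. For continuous functions, these are exactly the sets that contain no measure of full support. For functions that are $\gamma$-H\"older in the 2-Wasserstein metric, we find the sharp power-type lower bound on the mass of balls that the tested measures may be assumed to satisfy. There is also a threshold in $\gamma$. If $\gamma\le 2/(d+2)$, even the Lebesgue measure alone cannot be left out. If $2/(d+2)<\gamma\le1$, one can leave out any set of power-exponential dimension less than $\gamma d$, and this bound is sharp.

\smallskip\noindent\textbf{MSC:} 49N70, 49L20, 49Q22, 49J52, 28A78.
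\end{abstract}

\section{Introduction}
In a mean field type differential game, two opponents steer a continuum of identical interacting agents. The state is the distribution of the agents, so the value is a function of time and of a probability measure. To verify that a given function is the value, one checks infinitesimal conditions throughout an infinite dimensional space. This paper studies where they have to be checked.

The feedback theory of differential games is due to Krasovskii and Subbotin~\cite{KS}. It describes the value as a function that is both $u$- and $v$-stable. In finite dimensions, stability is equivalent to inequalities for directional derivatives, and also to the viscosity inequalities for the Isaacs equation~\cite{Sub}. Averboukh extended the feedback theory to mean field type games in~\cite{AvKS}. In~\cite{AvSt} he introduced $u$- and $v$-derivatives of a function of probability and expressed stability through them.

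Related viability theorems and directional characterizations for one decision maker can be found in \cite{AvVi,AMQ,BaF,BoF}. Viscosity solutions on the Wasserstein space are studied, among many other papers, in \cite{Ber,BL,GT,Jim}, and for games in \cite{CP,MB}. As far as we know, these results do not allow an exceptional set of measures. For equations with nondegenerate idiosyncratic noise, entropy penalization confines the comparison argument to regular measures~\cite{DS}. In the deterministic case it is not enough to test absolutely continuous measures (Remark~\ref{rem:ac}).

Removable singularities are a classical subject for second order equations. For H\"older continuous harmonic functions they are governed by Hausdorff measure~\cite{Car}; see~\cite{HL} for nonlinear equations. For first order games in finite dimensions, a single state can already be essential. Let $\dot x=u$, $\|u\|\le1$, with $u$ chosen by the minimizing player. The Lipschitz function $t+\|x\|$ solves the Bellman equation classically for $x\neq0$, but it is not the value.

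The space of probabilities behaves differently. We prove that a continuous function is stable once it passes the test of~\cite{AvSt} at the measures of full support, and that no such measure can be skipped (Theorem~\ref{th:cont}). For H\"older functions the test can be restricted further, to measures that give balls a mass at least of the order of a power of the radius. We determine exactly which powers are allowed (Theorem~\ref{th:mass}). Finally, we find the smallest dimension of a set that cannot be skipped for $\gamma$-H\"older functions. In Kloeckner's scale~\cite{Klo}, where the whole space has dimension $d$, it is $0$ for $\gamma\le2/(d+2)$ and jumps to $\gamma d$ for larger $\gamma$ (Theorem~\ref{th:dim}). The positive statements hold for every game in the class of~\cite{AvSt}. The negative ones are realized by the dynamics $\dot x=u$; we do not describe the removable sets of each individual game.

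The reason for these results is that two metrics are involved. Regularity is measured in $W_2$, whereas agents with bounded velocities move the distribution at bounded speed in $W_\infty$. We show that a failure of stability forces the test to fail on a set of points given by Ekeland's principle~\cite{Eke} in the metric $W_\infty$. The main step is that a $W_2$-small change of such a point can be repaired by a $W_\infty$-small correction. The repair can be iterated over all spatial scales, which makes the set of these points large. Using Ekeland's principle to integrate conditions on directional derivatives is a classical idea. The counterexamples at a single measure rest on the estimates of $W_\infty$ by $W_2$ due to Bouchitt\'e, Jimenez and Rajesh~\cite{BJR}, where the exponent $2/(d+2)$ originates, and to Jylh\"a and Rajala~\cite{JR}.

Section~\ref{sect:prel} fixes the notation and recalls the results of \cite{AvKS,AvSt}. The theorems are stated in Section~\ref{sect:main}. Section~\ref{sect:env} studies Lipschitz envelopes in $W_\infty$ and their contact sets, and Section~\ref{sect:red} reduces removability to a property of these sets. Sections~\ref{sect:pos} and~\ref{sect:neg} prove the positive and the negative parts of the theorems.

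\section{Preliminaries}\label{sect:prel}
The following notation is used throughout.
\begin{itemize}
\item $\td\triangleq\rd/\mathbb Z^d$ has the usual distance $\|x-y\|$ and the Lebesgue probability $\lambda$. Closed balls in $\td$ are denoted by $B(x,r)$, and $\mathbb B_c\triangleq\{w\in\rd:\|w\|\le c\}$.
\item $\cP(A)$ is the set of Borel probabilities on $A$, and $\cP\triangleq\cP(\td)$. Unless stated otherwise, $\cP$ carries the 2-Wasserstein metric $W_2$, in which it is compact.
\item $W_\infty(m,m')$ is the least $h$ for which there are random variables $X,X'$ with laws $m,m'$ and $\|X-X'\|\le h$ a.s. It is a metric, it is lower semicontinuous on $\cP\times\cP$, and $W_2\le W_\infty\le\sqrt d/2$.
\item Probability spaces are enlarged without comment. Thus, by the gluing lemma, given $X$ and a plan with first marginal $\Law X$, we may take $X'$ such that $(X,X')$ has this plan as its law.
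\item $\cC^0$ is the class of continuous functions $\psi:[0,T]\times\cP\to\mathbb R$. For $\gamma\in(0,1]$, the class $\cC^\gamma$ consists of those $\psi\in\cC^0$ for which $|\psi(t,m)-\psi(t,m')|\le HW_2(m,m')^\gamma$ with some constant $H$. Functions on $\cP$ are regarded as independent of time.
\item The power-exponential dimension $\dime\Sigma$ of $\Sigma\subset\cP$ is the infimum of the numbers $s>0$ such that, for each $\delta>0$, the set $\Sigma$ has a countable cover $\{S_i\}$ with
$$\diam S_i\le\delta,\qquad \sum_i\exp\bigl(-(\diam S_i)^{-s}\bigr)\le\delta .$$
This is the critical parameter of the power-exponential scale in~\cite{Klo}. The dimension of a countable union is the supremum of the dimensions, and $\dime\cP=d$ \cite[Proposition 2.4, Theorem 1.7]{Klo}.
\end{itemize}

\subsection{The game}
Each agent moves according to
$$\dot x(t)=f(t,x(t),m(t),u(t),v(t)),\qquad t\in[0,T],\ \ u(t)\in U,\ \ v(t)\in V,$$
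where $m(t)\in\cP$ is the distribution of the agents. The first player chooses $u$ and minimizes $g(m(T))$. The second chooses $v$ and maximizes it. The numbers $d\ge1$ and $T>0$ are fixed. By a \emph{game} we mean data $(U,V,f,g)$ satisfying the assumptions of~\cite{AvSt}:
\begin{enumerate}
\item $U$ and $V$ are compact metric spaces, and $f$ and $g$ are continuous;
\item $\|f(t,x,m,u,v)-f(t,x',m',u,v)\|\le L(\|x-x'\|+W_2(m,m'))$ for some $L$;
\item $\min_u\max_v\langle w,f(t,x,m,u,v)\rangle=\max_v\min_u\langle w,f(t,x,m,u,v)\rangle$ for all $t,x,m$ and $w\in\rd$.
\end{enumerate}
Put $R\triangleq\max\|f\|$.

Let $s\in[0,T)$ and $\beta\in\cP(\td\times V)$. Take a random pair $(X(s),v)$ with law $\beta$. On the same probability space take any random relaxed control $\xi$, that is, a random measurable family $\xi(\cdot|t)\in\cP(U)$. The problem
\begin{equation}\label{eq:flow}
\dot X(t)=\int_Uf(t,X(t),m(t),u,v)\,\xi(du|t),\qquad m(t)=\Law X(t),
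\end{equation}
has a unique solution on $[s,T]$. Let $\mathcal M(s,\beta)$ be the set of all flows $m(\cdot)$ obtained in this way. It is compact for uniform convergence \cite[Lemma 3]{AvKS}.

\subsection{Stability and directional derivatives}
\begin{definition}
A function $\psi$ is \emph{$u$-stable} if, for all $0\le s<r\le T$ and all $\beta\in\cP(\td\times V)$, there is $m(\cdot)\in\mathcal M(s,\beta)$ with $\psi(r,m(r))\le\psi(s,m(s))$. It is \emph{$v$-stable} if $-\psi$ is $u$-stable after the players are interchanged.
\end{definition}
Unlike \cite{AvKS,AvSt}, we keep the terminal condition out of this definition. By \cite[Theorems 1, 2]{AvKS}, the game has a value in feedback strategies, and the value is $u$- and $v$-stable. Conversely, a continuous $u$- and $v$-stable function with $\psi(T,\cdot)=g$ is the value.

Let $\beta\in\cP(\td\times V)$ have first marginal $m$, and put
$$F_2(t,x,m,v)\triangleq\operatorname{co}\{f(t,x,m,u,v):u\in U\}.$$
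Let $\mathcal F_2(t,\beta)$ be the set of laws $\eta$ of triples $(x,v,w)$ such that $(x,v)$ has law $\beta$ and $w\in F_2(t,x,m,v)$ a.s. With $\Theta^\tau(x,v,w)\triangleq x+\tau w$, the $u$-derivative of~\cite{AvSt} for the radius $c>0$ is
$$\ud_c\psi(t;\eta)\triangleq\liminf_{\tau\downarrow0,\ W_2(\eta',\eta)\to0}\frac{\psi(t+\tau,\Theta^\tau{}_\#\eta')-\psi(t,m)}{\tau}.$$
Here $\#$ denotes the push-forward, and $\eta'$ runs over the elements of $\cP(\td\times V\times\mathbb B_c)$ whose $(x,v)$-marginal is $\beta$. Interchanging the players and replacing $\liminf$ by $\limsup$ gives $F_1$, $\mathcal F_1(t,\alpha)$ and $\vd_c\psi$.

Consider the following conditions at a measure $m\in\cP$.
\begin{itemize}[leftmargin=3.2em]
\item[$(\mathrm U_c)$] $\inf\{\ud_c\psi(t;\eta):\eta\in\mathcal F_2(t,\beta)\}\le0$ for all $t\in[0,T)$ and all $\beta\in\cP(\td\times V)$ with first marginal $m$.
\item[$(\mathrm V_c)$] $\sup\{\vd_c\psi(t;\eta):\eta\in\mathcal F_1(t,\alpha)\}\ge0$ for all $t\in[0,T)$ and all $\alpha\in\cP(\td\times U)$ with first marginal $m$.
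\end{itemize}
Both conditions persist when $c$ is increased. By the main theorem of~\cite{AvSt}, a lower semicontinuous function is $u$-stable if and only if, for some $c$, it satisfies $(\mathrm U_c)$ at every $m\in\cP$. The symmetric statement holds for $v$-stability.

\section{Main results}\label{sect:main}
\begin{definition}
Let $\gamma\in[0,1]$. A set $\Sigma\subset\cP$ is \emph{removable for $\cC^\gamma$} if, for every game and every $c>0$, each $\psi\in\cC^\gamma$ that satisfies $(\mathrm U_c)$ at all $m\notin\Sigma$ is $u$-stable.
\end{definition}
The set $\Sigma$ need not be closed or measurable. Interchanging the players shows that $(\mathrm V_c)$ and $v$-stability lead to the same notion.

\begin{theorem}\label{th:cont}
A set $\Sigma\subset\cP$ is removable for $\cC^0$ if and only if it contains no measure whose support is $\td$.
\end{theorem}

For H\"older functions, full support can be made quantitative. For $q>0$, put
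$$\mathcal Q_q\triangleq\Bigl\{m\in\cP:\ \inf_{x\in\td,\ 0<r\le1}r^{-q}\,m(B(x,r))>0\Bigr\}.$$

\begin{theorem}\label{th:mass}
\begin{enumerate}[label=(\alph*)]
\item For $\gamma\in(0,1)$, the set $\cP\setminus\mathcal Q_q$ is removable for $\cC^\gamma$ if and only if $q>d+2/\gamma-2$.
\item The set $\cP\setminus\mathcal Q_q$ is removable for $\cC^1$ if and only if $q\ge d$. Moreover, for each $\nu\in\cP$, the complement of $\{m:m\ge\theta\nu\text{ for some }\theta>0\}$ is removable for $\cC^1$.
\end{enumerate}
\end{theorem}

The next theorem concerns only the size of the exceptional set.

\begin{theorem}\label{th:dim}
Let $\gamma\in(0,1]$.
\begin{enumerate}[label=(\alph*)]
\item If $\gamma\le2/(d+2)$, then the one-point set $\{\lambda\}$ is not removable for $\cC^\gamma$.
\item If $\gamma>2/(d+2)$, then every set $\Sigma$ with $\dime\Sigma<\gamma d$ is removable for $\cC^\gamma$.
\item If $\gamma>2/(d+2)$, then some compact set $\Sigma$ with $\dime\Sigma=\gamma d$ is not removable for $\cC^\gamma$.
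\end{enumerate}
\end{theorem}

Part (b) applies, for instance, to every countable union of sets of finite Hausdorff dimension, since such a union has $\dime=0$. Combining the theorems with the results recalled in Section~\ref{sect:prel}, we obtain a verification theorem.

\begin{corollary}\label{cor:value}
A continuous function $\psi$ with $\psi(T,\cdot)=g$ is the value of the game if and only if, for some $c>0$, it satisfies $(\mathrm U_c)$ and $(\mathrm V_c)$ at all measures of full support. If $\psi\in\cC^\gamma$, these measures may be replaced by the complement of any set removable for $\cC^\gamma$.
\end{corollary}

The negative results apply to this two-sided test as well. By Proposition~\ref{prop:crit} below, whenever $\Sigma$ is not removable, there are a game and a function in the class that meets the terminal condition and both inequalities off $\Sigma$, but is not the value.

\begin{remark}
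Say that $\psi$ solves the Isaacs equation classically at $m$ if, for each $t<T$, there are $a\in\mathbb R$ and $p\in L^2(m;\rd)$ such that
$$\psi(t+\tau,\Law(X+\tau W))=\psi(t,m)+\tau\bigl(a+\mathbb E\langle p(X),W\rangle\bigr)+o(\tau)\quad\text{as }\tau\downarrow0$$
for every $X$ with law $m$ and every bounded $W$, and
$$a+\int_{\td}\min_u\max_v\langle p(x),f(t,x,m,u,v)\rangle\,m(dx)=0 .$$
Choosing a Borel best response $u(x,v)$ and using Isaacs' condition gives $(\mathrm U_c)$ for $c>R$. Condition $(\mathrm V_c)$ follows in the same way. Hence a continuous function with $\psi(T,\cdot)=g$ that is a classical solution at all measures of full support is the value. So is a function in $\cC^\gamma$, $\gamma>2/(d+2)$, with $\psi(T,\cdot)=g$ that is a classical solution off a set of dimension less than $\gamma d$.
\end{remark}

\section{Properties of the Lipschitz envelope}\label{sect:env}
The two metrics are linked by a parallelogram property.

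\begin{lemma}\label{lm:par}
For any $m_1,m_1',m_2\in\cP$ there is $m_2'\in\cP$ such that
$$W_\infty(m_2,m_2')\le W_\infty(m_1,m_1'),\qquad W_2(m_1',m_2')\le W_2(m_1,m_2).$$
\end{lemma}
\begin{proof}
Take $X_1,X_1',X_2$ with laws $m_1,m_1',m_2$ such that $(X_1,X_1')$ is optimal for $W_\infty$ and $(X_1,X_2)$ is optimal for $W_2$. Put $m_2'\triangleq\Law(X_2+X_1'-X_1)$.
\end{proof}

Let $z:\cP\to\mathbb R$ be continuous. Fix a modulus of continuity $\omega$ of $z$ that is nondecreasing, positive on $(0,\infty)$ and tends to $0$ at $0$. If $z\in\cC^\gamma$ with $\gamma>0$, we take $\omega(\ell)=H\ell^\gamma$. For $\varepsilon\ge0$, define the envelope and the \emph{contact set} by
\begin{equation}\label{eq:env}
z_\varepsilon(m)\triangleq\min_{m'\in\cP}\bigl[z(m')+\varepsilon W_\infty(m,m')\bigr],\qquad E_\varepsilon(z)\triangleq\{m:z_\varepsilon(m)=z(m)\}.
\end{equation}
The minimum is attained by lower semicontinuity. Thus $m\in E_\varepsilon(z)$ means that
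$$z(m)\le z(m')+\varepsilon W_\infty(m,m')\quad\text{for all }m'\in\cP .$$
These sets increase with $\varepsilon$, and $E_0(z)$ is the set of minimizers of $z$. We write $E(z)\triangleq E_1(z)$, so that $E_\varepsilon(z)=E(z/\varepsilon)$ for $\varepsilon>0$.

\begin{lemma}\label{lm:env}
Every minimizer $m'$ in \eqref{eq:env} belongs to $E_\varepsilon(z)$. The function $z_\varepsilon$ is $\varepsilon$-Lipschitz for $W_\infty$ and has modulus $\omega$ for $W_2$. In particular, $E_\varepsilon(z)$ is compact.
\end{lemma}
\begin{proof}
The first claim and the Lipschitz bound follow from the triangle inequality for $W_\infty$. Let $m_1'$ be a minimizer for $z_\varepsilon(m_1)$, and let $m_2'$ be given by Lemma~\ref{lm:par}. Then
$$z_\varepsilon(m_2)\le z(m_2')+\varepsilon W_\infty(m_2,m_2')\le z_\varepsilon(m_1)+\omega(W_2(m_1,m_2)).$$
Exchanging $m_1$ and $m_2$ completes the proof.
\end{proof}

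\begin{lemma}\label{lm:repair}
Let $0\le\varepsilon<\varepsilon'$, $m\in E_\varepsilon(z)$ and $\tilde m\in\cP$. Then there is $m'\in E_{\varepsilon'}(z)$ with
$$W_\infty(\tilde m,m')\le\frac{2\,\omega(W_2(m,\tilde m))}{\varepsilon'-\varepsilon}.$$
\end{lemma}
\begin{proof}
Let $m'$ be a minimizer for $z_{\varepsilon'}(\tilde m)$, so that $m'\in E_{\varepsilon'}(z)$. Put $h\triangleq W_\infty(\tilde m,m')$ and $\ell\triangleq W_2(m,\tilde m)$. The functions $z$ and $z_\varepsilon$ agree at $m$ and both have modulus $\omega$. Therefore
$$z(m')+\varepsilon'h\le z(\tilde m)\le z_\varepsilon(\tilde m)+2\omega(\ell)\le z(m')+\varepsilon h+2\omega(\ell),$$
which gives the bound on $h$.
\end{proof}

We use this lemma through the following \emph{correction scheme}. Let $\ell_k,h_k>0$, $k\ge0$, satisfy
\begin{equation}\label{eq:budget}
\sum_{k\ge0}\frac{2\omega(\ell_k)}{h_k}\le1 .
\end{equation}
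Let $\varepsilon_k$ be the sum of the terms with indices $0,\dots,k$, and let $\varepsilon_{-1}\triangleq0$. Start with a random variable $X_{-1}$ whose law minimizes $z$. At step $k\ge0$ we have $X_{k-1}$ with law in $E_{\varepsilon_{k-1}}(z)$, and we are free to choose any $\tilde X_k$ with
$$\mathbb E\|\tilde X_k-X_{k-1}\|^2\le\ell_k^2 .$$
Lemma~\ref{lm:repair} then provides $X_k$ such that
$$\|X_k-\tilde X_k\|\le h_k\ \text{ a.s.},\qquad\Law X_k\in E_{\varepsilon_k}(z)\subset E(z).$$
Since $E(z)$ is compact, the sequence $\Law X_k$ has a limit point in $E(z)$.

\section{Reduction to contact sets}\label{sect:red}
Fix a game, a time $s<T$ and $\beta_*\in\cP(\td\times V)$. For $t\in[s,T]$, let
\begin{equation}\label{eq:rho}
\rho(t,m)\triangleq\min\{W_2(m,\bar m(t)):\bar m(\cdot)\in\mathcal M(s,\beta_*)\}
\end{equation}
be the distance to the reachable set. It is $1$-Lipschitz in $m$ and $R$-Lipschitz in $t$. The next estimate is of the kind used for the extremal shift rule in~\cite{AvKS}.

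\begin{lemma}\label{lm:track}
For every $t\in[s,T)$ and $m\in\cP$ there is $\beta\in\cP(\td\times V)$ with first marginal $m$ and the following property. Let $\eta\in\mathcal F_2(t,\beta)$ and $\tau_n\downarrow0$. Let $\eta_n\in\cP(\td\times V\times\mathbb B_c)$ have $(x,v)$-marginal $\beta$ and converge to $\eta$. Then
$$\rho(t+\tau_n,\Theta^{\tau_n}{}_\#\eta_n)\le(1+2L\tau_n)\,\rho(t,m)+o(\tau_n).$$
\end{lemma}
\begin{proof}
Let $\bar m(\cdot)$ attain the minimum in \eqref{eq:rho}, and let $(\bar X(\cdot),v,\xi)$ generate it by \eqref{eq:flow}. Take $X$ with law $m$ such that $\mathbb E\|X-\bar X(t)\|^2=\rho(t,m)^2$. Put $\beta\triangleq\Law(X,v)$.

Given $\eta_n$, take $w_n$ with $\Law(X,v,w_n)=\eta_n$, and put $D_n\triangleq\dist(w_n,F_2(t,X,m,v))$. The function $(x,v,w)\mapsto\dist(w,F_2(t,x,m,v))$ is continuous and vanishes $\eta$-a.e. All the measures involved live on one compact set. Hence $\mathbb ED_n^2\to0$. By measurable selection, there is a random $\zeta_n\in\cP(U)$ with
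$$\Bigl\|w_n-\int_Uf(t,X,m,u,v)\,\zeta_n(du)\Bigr\|=D_n .$$
Keep $\xi$ on $[s,t]$ and replace it by the constant relaxed control $\zeta_n$ after time $t$. Let $\bar X_n$ be the resulting solution of \eqref{eq:flow}. Its flow lies in $\mathcal M(s,\beta_*)$, and $\bar X_n=\bar X$ on $[s,t]$. Since $f$ is bounded and uniformly continuous,
$$\bar X_n(t+\tau_n)=\bar X(t)+\tau_n\int_Uf(t,\bar X(t),\bar m(t),u,v)\,\zeta_n(du)+o(\tau_n)$$
uniformly on the probability space. Consequently,
$$\|X+\tau_nw_n-\bar X_n(t+\tau_n)\|\le(1+L\tau_n)\|X-\bar X(t)\|+L\tau_n\rho(t,m)+\tau_nD_n+o(\tau_n).$$
Taking $L^2$ norms gives the claim.
\end{proof}

\begin{proposition}\label{prop:crit}
For $\gamma\in[0,1]$ and $\Sigma\subset\cP$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\Sigma$ is removable for $\cC^\gamma$.
\item For every game and every $c>0$, each $\psi\in\cC^\gamma$ with $\psi(T,\cdot)=g$ that satisfies $(\mathrm U_c)$ and $(\mathrm V_c)$ at all $m\notin\Sigma$ is the value.
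\item There is no function $z:\cP\to\mathbb R$ of class $\cC^\gamma$ with $E(z)\subset\Sigma$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i)$\Rightarrow$(ii). Such a function is $u$- and $v$-stable, so it is the value.

(ii)$\Rightarrow$(iii). Suppose that $E(z)\subset\Sigma$ with $z\in\cC^\gamma$. Consider the dynamics
\begin{equation}\label{eq:model}
f(t,x,m,u,v)=u,\qquad U=\mathbb B_1,\qquad V=\{0\}.
\end{equation}
Put $\psi(t,m)\triangleq t+z_1(m)$ and $g\triangleq\psi(T,\cdot)$. By Lemma~\ref{lm:env}, $\psi\in\cC^\gamma$. If $\alpha$ has first marginal $m$ and $\eta\in\mathcal F_1(t,\alpha)$, then $W_\infty(m,\Theta^\tau{}_\#\eta)\le\tau$. Hence $\psi(t+\tau,\Theta^\tau{}_\#\eta)\ge\psi(t,m)$, and $(\mathrm V_1)$ holds everywhere.

Now let $m\notin E(z)$. A minimizer $m'$ for $z_1(m)$ satisfies $h\triangleq W_\infty(m,m')>0$. Write $m=\Law X$ and $m'=\Law(X+hW)$ with $\|W\|\le1$. For $0<\tau\le h$,
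$$z_1(\Law(X+\tau W))\le z(m')+h-\tau=z_1(m)-\tau .$$
So $(\mathrm U_1)$ holds at $m$, with $\eta=\Law(X,0,W)$. However, the value is everywhere at least $\min g=T+\min z_1$, whereas $\min\psi(0,\cdot)=\min z_1$. Thus (ii) fails.

(iii)$\Rightarrow$(i). Suppose that $\psi\in\cC^\gamma$ satisfies $(\mathrm U_c)$ off $\Sigma$ and is not $u$-stable. By compactness of the set of flows, there are $s<r$, $b>0$ and $\beta_*$ with first marginal $m_*$ such that
$$\psi(r,m(r))\ge\psi(s,m_*)+3b\quad\text{for all }m(\cdot)\in\mathcal M(s,\beta_*).$$
Define $\rho$ by \eqref{eq:rho}. Since $\psi$ is bounded and uniformly continuous, for large $K>0$ we have
$$\psi(r,m)+Ke^{-2Lr}\rho(r,m)\ge\psi(s,m_*)+2b\quad\text{for all }m\in\cP .$$
Put $\kappa\triangleq b/(r-s)$ and
$$Z(t,m)\triangleq\psi(t,m)+Ke^{-2Lt}\rho(t,m)-\kappa(t-s),\qquad z(m)\triangleq\min_{t\in[s,r]}Z(t,m).$$
Then $z\in\cC^\gamma$, $z(m_*)\le\psi(s,m_*)$ and $Z(r,\cdot)\ge\psi(s,m_*)+b$. Choose $\varepsilon>0$ with $\varepsilon\sqrt d<b$ and $\varepsilon c<\kappa$. We claim that $E(z/\varepsilon)=E_\varepsilon(z)\subset\Sigma$, which contradicts (iii).

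Let $m\in E_\varepsilon(z)$. Then $z(m)\le z(m_*)+\varepsilon\sqrt d<Z(r,m)$, so $z(m)=Z(t,m)$ for some $t\in[s,r)$. Take $\beta$ from Lemma~\ref{lm:track}. If $m\notin\Sigma$, there is $\eta\in\mathcal F_2(t,\beta)$ with $\ud_c\psi(t;\eta)<\kappa-\varepsilon c$. Let $(\tau_n,\eta_n)$ realize this lower limit, and put $m_n\triangleq\Theta^{\tau_n}{}_\#\eta_n$. Lemma~\ref{lm:track} gives
$$e^{-2L(t+\tau_n)}\rho(t+\tau_n,m_n)\le e^{-2Lt}\rho(t,m)+o(\tau_n).$$
Moreover, $W_\infty(m,m_n)\le c\tau_n$, because the velocities under $\eta_n$ lie in $\mathbb B_c$. Hence, for large $n$,
$$z(m_n)\le Z(t+\tau_n,m_n)<Z(t,m)-\varepsilon c\tau_n\le z(m)-\varepsilon W_\infty(m,m_n).$$
This is impossible for $m\in E_\varepsilon(z)$.
\end{proof}

\section{Proof of the main results. Removability}\label{sect:pos}
By Proposition~\ref{prop:crit}, it suffices to show that, for every $z$ in the class considered, $E(z)$ is not contained in $\Sigma$. We first use the correction scheme to spread mass over the torus.

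\begin{lemma}\label{lm:spread}
Let $h_k\triangleq2^{-k}\sqrt d$ and $1\ge M_0\ge M_1\ge\dots>0$. Suppose that \eqref{eq:budget} holds with $\ell_k\triangleq2h_k\sqrt{M_k}$. Then there is $m\in E(z)$ such that
$$m(B(x,3h_k))\ge M_k\,\lambda(B(x,h_k))\quad\text{for all }x\in\td,\ k\ge0 .$$
\end{lemma}
\begin{proof}
Take $Y$ with law $\lambda$ and events $A_0\supset A_1\supset\dots$, independent of $Y$, with $\mathbb P(A_k)=M_k$. Run the scheme with $\tilde X_k\triangleq Y$ on $A_k$ and $\tilde X_k\triangleq X_{k-1}$ elsewhere. This choice is admissible because $\|X_{k-1}-Y\|\le2h_k$ on $A_k$. For $k=0$ this follows from the diameter of $\td$. For $k\ge1$ it follows from $\tilde X_{k-1}=Y$ on $A_k$ and $h_{k-1}=2h_k$.

For $i\ge k$ we have $\|X_i-Y\|\le h_k+\dots+h_i\le2h_k$ on $A_k$. Therefore
$$\mathbb P\bigl(X_i\in B(x,3h_k)\bigr)\ge M_k\,\lambda(B(x,h_k)).$$
The ball is closed, so the inequality passes to any limit point of $\Law X_i$.
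\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cont}. Sufficiency]
If $z$ is continuous, the hypothesis of Lemma~\ref{lm:spread} holds when $M_k$ decreases fast enough. Hence $E(z)$ contains a measure of full support.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mass}. Sufficiency]
(a) Let $z\in\cC^\gamma$ and $q>d+2/\gamma-2$. In Lemma~\ref{lm:spread}, take $M_k\triangleq\theta2^{-k(q-d)}$. The series in \eqref{eq:budget} is a constant multiple of
$$\theta^{\gamma/2}\sum_{k\ge0}2^{-k(\gamma(q-d)/2+\gamma-1)} .$$
It converges, so \eqref{eq:budget} holds for small $\theta>0$. Let $m\in E(z)$ be the resulting measure. Given $r\in(0,1]$, choose $k$ with $3h_k\le r<6h_k$. Then $m(B(x,r))\ge M_k\lambda(B(x,h_k))$, which is at least a fixed positive multiple of $r^q$. Thus $m\in\mathcal Q_q$.

(b) It is enough to prove the statement about $\nu$, since $m\ge\theta\lambda$ implies $m\in\mathcal Q_q$ for all $q\ge d$. Let $z$ be $H$-Lipschitz, and choose $\theta\in(0,1)$ with $H\sqrt\theta<1$. Let $(m,m')$ minimize $z(m)+W_\infty(m,m')$ over the compact set of pairs with $m'\ge\theta\nu$. By Lemma~\ref{lm:env}, $m\in E(z)$.

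Suppose that $h\triangleq W_\infty(m,m')>0$. Take $X,X'$ with laws $m,m'$ and $\|X-X'\|\le h$. Since $m'\ge\theta\nu$, there is an event $A$ with $\mathbb P(A\cap\{X'\in\cdot\,\})=\theta\nu$. Let $m''$ be the law of the variable equal to $X'$ on $A$ and to $X$ elsewhere. Then $m''\ge\theta\nu$ and
$$z(m'')\le z(m)+H\sqrt\theta\,h<z(m)+h .$$
So the pair $(m'',m'')$ contradicts minimality. Hence $m=m'\ge\theta\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dim}(b)]
Let $z\in\cC^\gamma$ with $\gamma>2/(d+2)$. We prove that $\dime E(z)\ge\gamma d$. The plan is to empty a small ball and to place in it a tree of isolated clusters whose masses store an arbitrary binary code.

\emph{Step 1: the tree.} Fix $p>2/\gamma-2$ and an integer $N\ge10$ with $N^p\ge2$. Let $\Lambda$ be a maximal $3/N$-separated subset of $\{e\in\rd:1/4\le\|e\|\le1/3\}$. Its cardinality $n$ is at least $c_dN^d$, where $c_d>0$ depends only on $d$. With $\delta_0\in(0,1/4)$ and $\theta\in(0,1)$ to be chosen, put
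$$\delta_k\triangleq\delta_0N^{-k},\qquad h_k\triangleq\frac{\delta_k}{20},\qquad M_k\triangleq\theta N^{-kp},\qquad b_k\triangleq\frac{M_k}{2n^k}.$$
Let $m_*$ minimize $z$. Averaging over centers gives $y_0\in\td$ with $m_*(B(y_0,2\delta_0))\le(4\delta_0)^d$.

Call $y_0$ the site of level $0$. The children of a site $y$ of level $k$ are the points $y+\delta_ke$, $e\in\Lambda$, and they have level $k+1$. Write $B_y\triangleq B(y,\delta_k)$. The balls $B_{y'}$ of the children $y'$ of $y$ are pairwise disjoint and lie in the annulus
\begin{equation}\label{eq:annulus}
\{x:\ 0.15\,\delta_k\le\|x-y\|\le\delta_k/2\}.
\end{equation}
In particular, level $k$ has $n^k$ sites, and their balls are disjoint.

A \emph{code} $a$ assigns to each site $y$ a number $a_y\in\{1,2\}$. Given a code, choose events $A_y$ with $\mathbb P(A_y)=a_yb_k$ for $y$ of level $k$, such that the events of the children of $y$ are disjoint subsets of $A_y$. This is possible because $2nb_{k+1}\le b_k$. The events of level $k$ have total probability at most $M_k$.

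\emph{Step 2: the correction scheme.} Let $\Law X_{-1}=m_*$. Put $\tilde X_0\triangleq y_0$ on $A_{y_0}$. Off $A_{y_0}$, let $\tilde X_0$ be a fixed point at distance $2\delta_0$ from $y_0$ if $X_{-1}\in B(y_0,2\delta_0)$, and let $\tilde X_0\triangleq X_{-1}$ otherwise. We may take
$$\ell_0\triangleq\bigl((4\delta_0)^{d+2}+d\theta\bigr)^{1/2}.$$
For $k\ge1$, put $\tilde X_k\triangleq y$ on $A_y$ for each site $y$ of level $k$, and $\tilde X_k\triangleq X_{k-1}$ elsewhere. On $A_y$ the variable $X_{k-1}$ is within $h_{k-1}$ of the parent of $y$, hence within $\delta_{k-1}$ of $y$. So we may take $\ell_k\triangleq\delta_{k-1}\sqrt{M_k}$. The series in \eqref{eq:budget} equals
$$\frac{40H\bigl((4\delta_0)^{d+2}+d\theta\bigr)^{\gamma/2}}{\delta_0}+40H\theta^{\gamma/2}N^\gamma\delta_0^{\gamma-1}\sum_{k\ge1}N^{-k(\gamma p/2+\gamma-1)} .$$
The last sum converges by the choice of $p$. Since $\gamma(d+2)/2>1$, we can satisfy \eqref{eq:budget} by choosing first $\delta_0$ and then $\theta$ small. These choices do not depend on the code. For each code $a$, let $m_a\in E(z)$ be a limit point of $\Law X_k$.

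\emph{Step 3: the clusters stay isolated.} Let $y$ have level $k$, and let $i\ge k$. We claim that, almost surely,
\begin{equation}\label{eq:isol}
X_i\in B(y,\delta_k/2)\ \text{ on }A_y,\qquad X_i\notin B_y\ \text{ off }A_y .
\end{equation}
Note that $h_j+h_{j+1}+\dots<\delta_j/10$. Off $A_{y_0}$ this gives $\|X_i-y_0\|>\delta_0$, so $X_i\notin B_y$. For an outcome in $A_{y_0}$, let $y'$ be the site of the largest level $j\le i$ whose event contains it. Then $\|X_i-y'\|<\delta_j/10$.

If the outcome is in $A_y$, then $y'$ is $y$ or a descendant of $y$, and $X_i\in B(y,\delta_k/2)$. Otherwise there are two cases. If $y'$ is a proper ancestor of $y$, then by \eqref{eq:annulus} the ball $B_y$ is at distance at least $0.15\,\delta_j$ from $y'$. If it is not, then $B_{y'}\cap B_y=\varnothing$. This proves \eqref{eq:isol}. Passing to the limit, we get
\begin{equation}\label{eq:masses}
m_a(B(y,\delta_k/2))\ge a_yb_k\ge m_a(\{x:\|x-y\|<\delta_k\}).
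\end{equation}

Suppose that codes $a$ and $a'$ differ at exactly $D$ sites of level $k$. Exchanging them if needed, we have $a_y>a'_y$ at no fewer than $D/2$ of these sites. For each such site, by \eqref{eq:masses}, every plan from $m_a$ to $m_{a'}$ carries mass at least $b_k$ from $B(y,\delta_k/2)$ over a distance at least $\delta_k/2$. Hence $W_2^2(m_a,m_{a'})\ge Db_k\delta_k^2/8$. With $\varrho_k\triangleq\delta_k\sqrt{M_k}/8$, it follows that
\begin{equation}\label{eq:hamming}
W_2(m_a,m_{a'})\le\varrho_k\quad\Longrightarrow\quad D\le n^k/4 .
\end{equation}

\emph{Step 4: the dimension.} We use the mass distribution principle. Let the digits $a_y$ be independent and uniform, and let $\mathbf P^*$ be the corresponding outer probability on codes. Fix
$$0<s<\frac{\log n}{(1+p/2)\log N}.$$
If $S\subset\cP$ and $\diam S\le\varrho_k$, then \eqref{eq:hamming} and Hoeffding's inequality give
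$$\mathbf P^*\{a:m_a\in S\}\le\exp(-n^k/8).$$
Since $\varrho_k=\varrho_0N^{-k(1+p/2)}$, we have $\varrho_{k+1}^{-s}\le n^k/8$ for large $k$. Choosing $k$ with $\varrho_{k+1}<\diam S\le\varrho_k$, we obtain
$$\mathbf P^*\{a:m_a\in S\}\le\exp\bigl(-(\diam S)^{-s}\bigr)$$
for every $S$ of sufficiently small positive diameter. If $\diam S=0$, both sides vanish. Thus $\sum_i\exp(-(\diam S_i)^{-s})\ge1$ for every sufficiently fine countable cover of $E(z)$, and $\dime E(z)\ge s$. Letting $N\to\infty$ and then $p\downarrow2/\gamma-2$ gives $\dime E(z)\ge\gamma d$.
\end{proof}

\section{Proof of the main results. Non-removability}\label{sect:neg}
By Proposition~\ref{prop:crit}, we now have to construct functions $z$ with small contact sets.

\begin{proof}[Proof of Theorem~\ref{th:cont}. Necessity. Proof of Theorem~\ref{th:dim}(a)]
Let $\mu$ have full support. Let $\vartheta(r)$ be the infimum of the $\mu$-masses of open balls of radius $r$; it is positive for $r>0$. Since $\td$ is compact and connected, \cite[Theorem 1.1]{JR} states that, for all $m\in\cP$,
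$$W_2^2(m,\mu)\ge\frac12\Bigl(\frac h{17}\Bigr)^2\vartheta\Bigl(\frac h{17}\Bigr),\qquad\text{where }h=W_\infty(m,\mu).$$
Hence $\omega_\mu(\ell)\triangleq\sup\{W_\infty(m,\mu):W_2(m,\mu)\le\ell\}$ tends to $0$ as $\ell\to0$, and $\omega_\lambda(\ell)\le C\ell^{2/(d+2)}$. Lemma~\ref{lm:par} with $m_1'=\mu$ gives
$$W_\infty(m_2,\mu)\le W_\infty(m_1,\mu)+\omega_\mu(W_2(m_1,m_2)).$$
So $z\triangleq2W_\infty(\cdot,\mu)$ is continuous. For $\mu=\lambda$ it belongs to $\cC^\gamma$ for all $\gamma\le2/(d+2)$. Comparing a point of $E(z)$ with $\mu$ shows that $E(z)=\{\mu\}$.
\end{proof}

The remaining two examples have a common form. Let $\gamma\in(0,1)$, let $N\ge2$ be an integer, and put $\delta_k\triangleq N^{-k}$, $r_k\triangleq\delta_k^{1/\gamma}$. Given $K>0$ and $1$-Lipschitz functions $\varphi_k\ge0$ on $\td$, set
\begin{equation}\label{eq:series}
\sigma_k(m)\triangleq\|\varphi_k\|_{L^2(m)},\qquad z(m)\triangleq K\sum_{k\ge0}\delta_k\min\Bigl\{1,\frac{\sigma_k(m)}{r_k}\Bigr\}.
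\end{equation}
Each $\sigma_k$ is $1$-Lipschitz for $W_2$ by Minkowski's inequality. So, with $\ell=W_2(m,m')$, summing two geometric series gives
$$|z(m)-z(m')|\le K\sum_{r_k\le\ell}r_k^\gamma+K\ell\sum_{r_k>\ell}r_k^{\gamma-1}\le C\ell^\gamma .$$
Thus $z\in\cC^\gamma$.

\begin{proof}[Proof of Theorem~\ref{th:mass}. Necessity]
The average of $m(B(x,r))$ over $x$ is $\lambda(B(0,r))$. Hence $\mathcal Q_q$ is empty for $q<d$, and $\cP$ itself is not removable. This settles (b).

The sets $\mathcal Q_q$ increase with $q$, so in (a) we may assume that $q=d+2/\gamma-2$. Take $N=K=2$. There are $k_0\ge2$ and $c_0>0$ such that, for $k\ge k_0$, the slab $\{1/(k+1)<x_1<1/k\}$ contains at least $c_0k^{-2}\delta_k^{-d}$ disjoint closed balls of radius $\delta_k$. Call them the balls of level $k$. On each such ball $B(y,\delta_k)$, put $\varphi_k(x)\triangleq\delta_k-\|x-y\|$, and put $\varphi_k\triangleq0$ elsewhere. Let $\varphi_k\equiv0$ for $k<k_0$, and define $z$ by \eqref{eq:series}.

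Given numbers $t_k\in[0,1]$, move each point $x$ of each ball of level $k$ radially outwards by $t_k\varphi_k(x)$. The center is moved in a fixed direction. The point stays in its ball, and all the balls are disjoint. So this map multiplies each $\sigma_k$ by $1-t_k$, and it moves the measure by at most $\sup_kt_k\delta_k$ in $W_\infty$.

Let $m\in E(z)$. If $\sigma_k(m)\ge r_k$, take $t_k=1$ and all other $t_j=0$. This lowers $z$ by $2\delta_k$ at distance at most $\delta_k$, which is impossible. Hence $\sigma_k(m)<r_k$ for all $k$. Next fix $i$, and take $t_k=\delta_i/\delta_k$ for $k\le i$ and $t_k=0$ for $k>i$. This lowers $z$ by $2\delta_i\sum_{k\le i}\sigma_k(m)/r_k$ at distance at most $\delta_i$. Therefore
\begin{equation}\label{eq:dini}
\sum_k\frac{\sigma_k(m)}{r_k}\le\frac12 .
\end{equation}
If $m\in\mathcal Q_q$, then integrating over the concentric balls of radius $\delta_k/2$ gives, for some $\theta>0$ and all $k\ge k_0$,
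$$\sigma_k(m)^2\ge c_0k^{-2}\delta_k^{-d}\cdot\theta(\delta_k/2)^{q+2}=c_0\theta\,2^{-q-2}k^{-2}r_k^2 .$$
This contradicts \eqref{eq:dini}, since $\sum1/k$ diverges. Thus $E(z)\subset\cP\setminus\mathcal Q_q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dim}(c)]
For $\gamma=1$, take $\Sigma=\cP$. Let $\gamma<1$. Choose $N$ with $N^{1/\gamma-1}\ge2$, and put $K\triangleq N\sqrt d$. Consider the nested grids $G_k\triangleq\delta_k\mathbb Z^d/\mathbb Z^d$, and define $z$ by \eqref{eq:series} with $\varphi_k\triangleq\dist(\cdot,G_k)$. The set $\Sigma\triangleq E(z)$ is compact and is not removable. By part (b), it remains to show that $\dime\Sigma\le\gamma d$. We claim that
\begin{equation}\label{eq:grid}
\sigma_k(m)<r_k\quad\text{for all }m\in E(z),\ k\ge0 .
\end{equation}
Suppose not, and let $k$ be the first index at which this fails for $m$. If $k=0$, then $z(m)\ge K>\sqrt d/2$, while $z$ vanishes at the Dirac mass at the origin. This contradicts $m\in E(z)$.

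If $k\ge1$, let $m'$ be the image of $m$ under a Borel nearest-point map onto $G_{k-1}$. Then
$$W_\infty(m,m')\le K\delta_k/2,\qquad W_2(m,m')\le\sigma_{k-1}(m)<r_{k-1},$$
and $\sigma_j(m')=0$ for all $j\ge k-1$. Comparing the series term by term, we get
$$\frac{z(m)-z(m')}{K}\ge\delta_k+\sigma_{k-1}(m)\Bigl(\frac{\delta_{k-1}}{r_{k-1}}-\sum_{j<k-1}\frac{\delta_j}{r_j}\Bigr)\ge\delta_k .$$
The last inequality holds because $\delta_j/r_j=N^{j(1/\gamma-1)}$ at least doubles at each step. Hence $z(m)-z(m')>W_\infty(m,m')$, again a contradiction. This proves \eqref{eq:grid}.

By \eqref{eq:grid}, each $m\in\Sigma$ is within $r_k$ of a probability on $G_k$. Round its $N^{kd}$ masses down to multiples of $1/J$, where $J\triangleq\lceil dN^{kd}r_k^{-2}\rceil$, and put the remainder at the origin. This moves it by at most $r_k$. Thus, for $k\ge1$, the set $\Sigma$ is covered by at most $(J+1)^{N^{kd}}\le\exp(CkN^{kd})$ sets of diameter at most $4r_k$. For $s>\gamma d$,
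$$\exp\bigl(CkN^{kd}-4^{-s}N^{ks/\gamma}\bigr)\to0\quad\text{as }k\to\infty .$$
Hence $\dime\Sigma\le\gamma d$.
\end{proof}

We close with three limitations of these results.

\begin{remark}
For lower semicontinuous functions, no nonempty set is removable. For any $\mu\in\cP$ and the dynamics \eqref{eq:model}, the function $t+W_\infty(m,\mu)$ satisfies $(\mathrm U_1)$ at every $m\neq\mu$: move towards $\mu$ as in the proof of Proposition~\ref{prop:crit}. It is not $u$-stable, as one sees by starting from $\mu$.
\end{remark}

\begin{remark}\label{rem:ac}
Testing all atomless measures is not enough, even for Lipschitz functions. Let $z(m)\triangleq2\int\|x\|\,m(dx)$ and $m\in E(z)$. Moving each point towards the origin by $\min\{\tau,\|x\|\}$ gives $2\int\min\{\tau,\|x\|\}\,m(dx)\le\tau$. Dividing by $\tau$ and letting $\tau\downarrow0$ shows that $m(\{0\})\ge1/2$. So the set of measures with an atom at the origin is not removable for $\cC^1$.
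\end{remark}

\begin{remark}
Theorem~\ref{th:cont} becomes false if $(\mathrm U_c)$ is replaced by the viscosity inequality for Fr\'echet-type subgradients. Take disjoint balls $B(y_k,8^{-k})$, $k\ge1$, and put
$$\varphi_k(x)\triangleq(8^{-k}-\|x-y_k\|)^+,\qquad\sigma_k(m)\triangleq\|\varphi_k\|_{L^2(m)},\qquad z\triangleq\sum_{k\ge1}2^{-k}\sqrt{\sigma_k}\in\cC^{1/2}.$$
If $m$ has full support, then $0<\sigma_k(m)\le8^{-k}$. Pushing the mass in the $k$th ball radially to its boundary gives $m_k\neq m$ with
$$W_2(m,m_k)\le\sigma_k(m),\qquad z(m)-z(m_k)=2^{-k}\sqrt{\sigma_k(m)}\ge2^{k/2}W_2(m,m_k).$$
So $z$ has no subgradient at $m$, either intrinsic or in the sense of the lift to $L^2$. The function $t+z(m)$ therefore satisfies the subgradient inequality vacuously at all measures of full support. Yet it is not $u$-stable in any game, as one sees by starting from a minimizer of $z$.
\end{remark}

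\begin{thebibliography}{99}
\bibitem{AvVi} Yu.~Averboukh, Viability theorem for deterministic mean field type control systems, \emph{Set-Valued Var. Anal.} 26 (2018).
\bibitem{AvKS} Yu.~Averboukh, Krasovskii--Subbotin approach to mean field type differential games, \emph{Dyn. Games Appl.} 9 (2019). Statements are numbered as in arXiv:1802.00487.
\bibitem{AvSt} Yu.~Averboukh, A stability property in mean field type differential games, arXiv:1903.11152.
\bibitem{AMQ} Yu.~Averboukh, A.~Marigonda, M.~Quincampoix, Extremal shift rule and viability property for mean field-type control systems, \emph{J. Optim. Theory Appl.} 189 (2021).
\bibitem{BaF} Z.~Badreddine, H.~Frankowska, Solutions to Hamilton--Jacobi equation on a Wasserstein space, \emph{Calc. Var. Partial Differential Equations} 61 (2022).
\bibitem{Ber} C.~Bertucci, Stochastic optimal transport and Hamilton--Jacobi--Bellman equations on the set of probability measures, arXiv:2306.04283.
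\bibitem{BL} C.~Bertucci, P.-L.~Lions, Non-linear Stegall's lemma and general Hamilton--Jacobi--Bellman equations on Wasserstein spaces, arXiv:2606.31297.
\bibitem{BoF} B.~Bonnet-Weill, H.~Frankowska, On the viability and invariance of proper sets under continuity inclusions in Wasserstein spaces, \emph{SIAM J. Math. Anal.} 56 (2024).
\bibitem{BJR} G.~Bouchitt\'e, C.~Jimenez, M.~Rajesh, A new $L^\infty$ estimate in optimal mass transport, \emph{Proc. Amer. Math. Soc.} 135 (2007).
\bibitem{Car} L.~Carleson, \emph{Selected Problems on Exceptional Sets}, Van Nostrand, 1967.
\bibitem{CP} A.~Cosso, H.~Pham, Zero-sum stochastic differential games of generalized McKean--Vlasov type, \emph{J. Math. Pures Appl.} 129 (2019).
\bibitem{DS} S.~Daudin, B.~Seeger, A comparison principle for semilinear Hamilton--Jacobi--Bellman equations in the Wasserstein space, \emph{Calc. Var. Partial Differential Equations} 63 (2024).
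\bibitem{Eke} I.~Ekeland, On the variational principle, \emph{J. Math. Anal. Appl.} 47 (1974).
\bibitem{GT} W.~Gangbo, A.~Tudorascu, On differentiability in the Wasserstein space and well-posedness for Hamilton--Jacobi equations, \emph{J. Math. Pures Appl.} 125 (2019).
\bibitem{HL} F.~R.~Harvey, H.~B.~Lawson, Jr., Removable singularities for nonlinear subequations, arXiv:1303.0437.
\bibitem{Jim} C.~Jimenez, Equivalence between strict viscosity solution and viscosity solution in the Wasserstein space and regular extension of the Hamiltonian in $L^2_{\mathbb P}$, \emph{J. Convex Anal.} 31 (2024), 619--670.
\bibitem{JR} H.~Jylh\"a, T.~Rajala, $L^\infty$ estimates in optimal mass transportation, arXiv:1508.05205.
\bibitem{Klo} B.~Kloeckner, A generalization of Hausdorff dimension applied to Hilbert cubes and Wasserstein spaces, arXiv:1105.0360.
\bibitem{KS} N.~N.~Krasovskii, A.~I.~Subbotin, \emph{Game-Theoretical Control Problems}, Springer, 1988.
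\bibitem{MB} J.~Moon, T.~Ba\c{s}ar, Zero-sum differential games on the Wasserstein space, arXiv:1912.06084.
\bibitem{Sub} A.~I.~Subbotin, \emph{Generalized Solutions of First-Order PDEs. The Dynamical Optimization Perspective}, Birkh\"auser, 1995.
\end{thebibliography}
\end{document}
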